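# A TWO-SIDED COMPARISON OF DEFLATION AND THE BALANCING PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the conjugate gradient method with deflation and with the balancing preconditioner for symmetric positive definite systems, assuming zero starting vectors and exact arithmetic. Nabben and Vuik proved that the $A$-norm error of deflation never exceeds that of balancing. We replace this inequality by an explicit necessary and sufficient condition. It decides whether two given sequences are the error curves of the two methods for some problem whose deflated preconditioned matrix has no eigenvalue above a given bound $\Lambda$. We then determine how far balancing can fall behind in this class of problems. For $\Lambda\ge1$ it needs at most $\lceil\pi/(4\arcsin\Lambda^{-1/2})\rceil\sim0.785\sqrt\Lambda$ extra iterations to reach any $A$-norm tolerance, and this number is attained. For $\Lambda>2$, a lag of $d$ iterations can persist for arbitrarily many steps if and only if $d\le L(\Lambda)$, where $L$ is explicit and $L(\Lambda)/\sqrt\Lambda$ tends to the Laplace limit $0.6627\ldots$.

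**Key words.** deflation, balancing, conjugate gradients, prescribed convergence curves, orthogonal polynomials

**AMS subject classifications.** 65F10, 65F08, 65N55, 42C05

## 1. Introduction.

Consider the conjugate gradient (CG) method for

$$Ax=b,$$

where $A\in\mathbb R^{n\times n}$ and the preconditioner $M$ are symmetric positive definite. When $M$ alone is not effective enough, one adds a coarse space, spanned by the columns of a matrix $Z\in\mathbb R^{n\times r}$ of rank $r<n$. Put $E=Z^TAZ$.

Deflation [14] uses the projection

$$P_D=I-AZE^{-1}Z^T.$$

CG with preconditioner $M$ is applied to $P_DA\tilde x=P_Db$, and its iterates give the approximations $x_{k,D}=ZE^{-1}Z^Tb+P_D^T\tilde x_k$. The balancing method of Mandel [9] applies CG to the original system with the preconditioner

$$P_B=P_D^TM^{-1}P_D+ZE^{-1}Z^T.$$

Its iterates are denoted by $x_{k,B}$. Throughout, both iterations start from zero and all operations, including the coarse solves, are exact. We write

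$$D_k=\|x-x_{k,D}\|_A^2,\qquad B_k=\|x-x_{k,B}\|_A^2.$$

Nabben and Vuik [12, Theorems 2.8 and 3.4] showed that $P_BA$ has the spectrum of $M^{-1}P_DA$ with the zero eigenvalues moved to one, and that

$$D_k\le B_k\quad\text{for all }k.\tag{1.1}$$

They also showed that the methods coincide if balancing is started from $ZE^{-1}Z^Tb$ instead. The comparison was later extended to other two-level preconditioners [13, 17] and, under additional conditions, to GMRES [5].

The closest results in the opposite direction that we know are those of Diouane, Gürol, Mouhtal, and Orban. They bound the error of a scaled spectral preconditioner after $k+1$ steps by a multiple of the deflation error after $k$ steps. This is done for exact eigenvectors in [3] and, up to second-order terms, for eigenvectors of a nearby matrix in [4]. In our normalization such a bound reads $B_{k+1}\le\max_t(1-t)^2D_k$, where $t$ ranges over the nonzero deflated eigenvalues. It limits the lag to one step when these are at most two.

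For a single CG run, every strictly decreasing error curve is possible; see Hestenes and Stiefel [8] and Meurant [11]. Here we determine which *pairs* of curves are possible. We call $(A,M,Z,b)$ a *$\Lambda$-problem* if

$$\lambda_n(M^{-1}P_DA)\le\Lambda,$$

with eigenvalues ordered increasingly. The vectors in $Z$ are arbitrary. Theorem 3.1 characterizes the pairs $(D_k),(B_k)$ produced by $\Lambda$-problems. It therefore contains (1.1) and every other relation between the two curves that holds throughout this class. Some of these relations go beyond (1.1) even when no spectral bound is imposed.

We then find two sharp thresholds for the lag of balancing behind deflation. The lag at a single step (Theorem 4.1, $\Lambda\ge1$) and the lag that can persist (Theorem 4.5, $\Lambda>2$) are governed, respectively, by

$$\ell(\Lambda)=\frac{\pi}{4\arcsin\Lambda^{-1/2}},\qquad L(\Lambda)=\max_{s>0}\frac{s}{\operatorname{arsinh}\big(\cosh s/\sqrt{\Lambda-1}\big)}.\tag{1.2}$$

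Neither depends on $n$, $r$, or the smallest eigenvalue. Sharpness always refers to the class of all $\Lambda$-problems, not to a fixed matrix. Theorems 3.1 and 4.5 are the main results.

Section 2 collects the tools. Section 3 characterizes the curves, section 4 treats the lag, and section 5 gives examples.

## 2. Spectral representation of the errors.

In section 2.1 we reduce both methods to polynomial minimization. In section 2.2 we compute the difference of the two minima.

**2.1. Notations and preliminary results.** Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. Let $\delta_t$ be the unit mass at $t$, and let $\preceq$ denote the positive semidefinite order. The first lemma restates the analysis of [12].

**LEMMA 2.1.** *Let $w=b^TZE^{-1}Z^Tb$. There is a nonnegative measure $\nu$, supported on the positive eigenvalues of $M^{-1}P_DA$, such that*

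$$D_k=\min_{p\in\mathcal P_k}\int p^2\,d\nu,\qquad B_k=\min_{p\in\mathcal P_k}\int p^2\,d\tilde\nu,\qquad\tilde\nu=\nu+w\delta_1.$$

*Proof.* The matrix $\Pi=I-P_D^T$ is the $A$-orthogonal projection onto the range of $Z$, and $\|\Pi x\|_A^2=w$. Since $P_DA=AP_D^T$, the matrix $G=P_D^TM^{-1}P_DA$ is self-adjoint in the $A$-inner product. It vanishes on the range of $\Pi$ and is positive definite on the $A$-orthogonal complement. It has the same spectrum as $M^{-1}P_DA$ [12, Proposition 2.6]. Let $\nu$ assign to each positive eigenvalue of $G$ the squared $A$-norm of the component of $x$ in its eigenspace. The formula for $B_k$ follows from $P_BA=G+\Pi$.

By [12, Lemma 3.2], $D_k$ is the minimum of $\|P_D^Tp(M^{-1}P_DA)x\|_A^2$ over $\mathcal P_k$. Since $P_D^Tp(M^{-1}P_DA)=p(G)P_D^T$, the formula for $D_k$ follows. ∎

Let $N$ be the number of atoms of $\nu$, so that $D_N=B_{N+1}=0$. If $w=0$, the curves coincide. If $N=0$, deflation is exact from the start. We exclude these trivial cases from now on.

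For $k\le N$, the minimizer $p_k$ for $\nu$ is orthogonal in $L^2(\nu)$ to all polynomials of degree at most $k$ that vanish at zero. It is thus the orthogonal polynomial of degree $k$ for $t\,d\nu(t)$. We use three standard facts about these polynomials.

- The zeros of $p_N$ are the atoms.
- For $k<N$, the zeros of $p_k$ lie strictly between the extreme atoms.
- (Sturm property.) If $p_0(1),\dots,p_N(1)$ are nonzero, the number of their sign changes is the number of atoms below one.

For $0\le k<N$ put

$$\Delta_k=D_k-D_{k+1}>0,\qquad V_k=\frac{p_{k+1}-p_k}{\Delta_k},\qquad m_k=\Big(\int tp_k^2\,d\nu\Big)^{-1},$$

and let $V_{-1}=0$. Define the positive definite tridiagonal matrix $K$ of order $N$ by

$$z^TKz=\sum_{k=0}^{N-1}\frac{(z_k-z_{k+1})^2}{\Delta_k},\qquad z_N=0.\tag{2.1}$$

The next lemma is classical. It writes the CG recurrence [8] as the equation of a Stieltjes string [6] with lengths $\Delta_k$ and masses $m_k$. For its last part compare [11].

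**LEMMA 2.2.** *For $k\le N$, the polynomials $V_0,\dots,V_{k-1},p_k$ are orthogonal in $L^2(\nu)$, and $\int V_j^2\,d\nu=1/\Delta_j$. Moreover,*

$$V_{k-1}(t)-V_k(t)=m_k\,t\,p_k(t),\qquad0\le k<N,\tag{2.2}$$

*and the atoms of $\nu$ are the eigenvalues of $Kz=t\operatorname{diag}(m_k)z$.*

*Conversely, any positive numbers $\Delta_k$, $m_k$ $(0\le k<N)$, and $w$ arise from a problem with $n=N+1$ and $r=1$, in which every positive eigenvalue of $M^{-1}P_DA$ is an atom.*

*Proof.* The difference $p_{j+1}-p_j$ vanishes at zero, so it is orthogonal to $p_k$ for all $k>j$. This gives the orthogonality, and Pythagoras' theorem gives the norms.

Expand $tp_k$ in the basis $V_0,\dots,V_k$. The coefficient of $V_j$ is $\int tp_k(p_{j+1}-p_j)\,d\nu$. It equals $-1/m_k$ for $j=k$, equals $1/m_k$ for $j=k-1$, and is zero otherwise. This proves (2.2). At each of the $N$ atoms $t$ we have $p_N(t)=0$, so (2.2) says that $(p_k(t))_{k<N}$ is an eigenvector.

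For the converse, number the unit vectors $e_0,\dots,e_N$ and take

$$A=K\oplus1,\quad M=\operatorname{diag}(m_k)\oplus1,\quad Z=e_N,\quad b=e_0+\sqrt w\,e_N.$$

Deflation reduces to preconditioned CG for $Ku=e_0$, whose $k$th Krylov space is spanned by $e_0,\dots,e_{k-1}$. The vector with entries $u_j=\sum_{j\le i<k}\Delta_i$ lies in this space. Its residual is $r_k=e_k$ for $k<N$ and zero for $k=N$, so it is the $k$th iterate. Its squared error is $\sum_{i\ge k}\Delta_i$, and $\int tp_k^2\,d\nu=r_k^TM^{-1}r_k=1/m_k$. ∎

**2.2. The gap between the errors.** A tilde marks the corresponding quantities for $\tilde\nu$, which has at least $N$ atoms. In particular, $\tilde\Delta_k=B_k-B_{k+1}$. Put

$$g_k=B_k-D_k,\qquad\tau_k=B_k-D_{k+1}=\Delta_k+g_k=\tilde\Delta_k+g_{k+1}.$$

These definitions give

$$\Delta_k\tilde\Delta_k-g_kg_{k+1}=\tau_k(D_k-B_{k+1}).\tag{2.3}$$

Let $y_k=p_k(1)$ and $v_k=V_k(1)$. Starting from $S_0=R_{-1}=1/w$, we have the relation and definitions

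$$y_{k+1}=y_k+\Delta_kv_k,\qquad S_{k+1}=S_k+\Delta_kv_k^2,\qquad R_k=S_k-y_kv_k.\tag{2.4}$$

Formula (2.5) below is a form of the classical formula for adding a point mass to a measure; see [16, section 24], and [2] for asymptotic consequences.

**LEMMA 2.3.** *For $0\le k\le N$,*

$$g_k=\frac{y_k^2}{S_k},\qquad\tilde y_k=\frac{y_k}{wS_k}.\tag{2.5}$$

*For $0\le k<N$ we have $R_k>0$ and*

$$R_k-R_{k-1}=y_k(v_{k-1}-v_k)=m_ky_k^2,\tag{2.6}$$

$$\tilde\Delta_k=\frac{\Delta_kR_k^2}{S_kS_{k+1}},\qquad\tilde v_k=\frac{v_k}{wR_k},\tag{2.7}$$

$$\tau_k\sqrt{S_k/S_{k+1}}=\sqrt{\Delta_k\tilde\Delta_k}+\operatorname{sign}(y_ky_{k+1})\sqrt{g_kg_{k+1}}.\tag{2.8}$$

*If $B_{k+1}\ge D_k$ and $k<N$, then $y_ky_{k+1}>0$.*

*Proof.* Write $p\in\mathcal P_k$ as $p_k+\sum_{j<k}\beta_jV_j$. Then

$$\int p^2\,d\tilde\nu-D_k=wp(1)^2+\sum_{j<k}\frac{\beta_j^2}{\Delta_j},\qquad y_k=p(1)-\sum_{j<k}\beta_jv_j.$$

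By the Cauchy–Schwarz inequality, the first expression is at least $y_k^2/S_k$. Equality holds for $\beta_j=-\Delta_jv_jy_k/S_k$, and then $p(1)=y_k/(wS_k)$. This proves (2.5).

The first equality in (2.6) follows from (2.4), and the second from (2.2). Hence $R_k\ge1/w$. Next, (2.4) and (2.5) give

$$S_kS_{k+1}(\Delta_k+g_k-g_{k+1})=\Delta_kR_k^2,\qquad wS_kS_{k+1}(\tilde y_{k+1}-\tilde y_k)=\Delta_kv_kR_k,$$

which is (2.7). Dividing $\tau_kS_k=\Delta_kR_k+y_ky_{k+1}$ by $\sqrt{S_kS_{k+1}}$ yields (2.8).

If $B_{k+1}\ge D_k$, then $g_kg_{k+1}\ge\Delta_k\tilde\Delta_k>0$ by (2.3). The left side of (2.8) is positive, so the sign there must be $+1$. ∎

## 3. Comparing the convergence curves.

By section 2, the two curves satisfy

$$D_0>\dots>D_N=0,\qquad B_0>\dots>B_N,\qquad B_0>D_0,\qquad B_k\ge D_k,\tag{3.1}$$

and both vanish after step $N$. Now let *any* two sequences with (3.1) be given, where $N\ge1$. They determine $\Delta_k$, $\tilde\Delta_k$, $g_k$, $\tau_k$, and $K$. For $0\le k<N$ define

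$$\rho_k=\sqrt{\frac{\tilde\Delta_k}{\Delta_k}},\qquad c_k=\frac{\sqrt{\Delta_k\tilde\Delta_k}+\varepsilon_k\sqrt{g_kg_{k+1}}}{\tau_k},\qquad\varepsilon_k=\begin{cases}-1,&B_{k+1}<D_k,\\+1,&B_{k+1}\ge D_k.\end{cases}$$

By (2.3), $c_k$ is the smallest positive value obtainable from the two signs. With $\rho_{-1}=c_{-1}=1$, put

$$m_k^*=\frac1{g_k}\Big(\frac{\rho_k}{c_k}-\rho_{k-1}c_{k-1}\Big)\qquad\text{if }g_k>0.\tag{3.2}$$

If $g_k=0$, then $m_k^*$ is a free parameter.

**THEOREM 3.1.** *Let $\Lambda>0$. Two sequences satisfying (3.1) are the deflation and balancing curves of a $\Lambda$-problem if and only if*

(i) *$g_{k-1}\Delta_k\tilde\Delta_k=g_{k+1}\Delta_{k-1}\tilde\Delta_{k-1}$ whenever $g_k=0$ and $0<k<N$, and*

(ii) *$K\preceq\Lambda\operatorname{diag}(m_0^*,\dots,m_{N-1}^*)$ for some values of the free parameters, if there are any.*

*The problem can then be chosen with $n=N+1$ and $r=1$. If no spectral bound is imposed, the sequences occur if and only if* (i) *holds and*

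$$\rho_k>\rho_{k-1}c_{k-1}c_k\qquad\text{for all }0\le k<N\text{ with }g_k>0.\tag{3.3}$$

*Proof.* Suppose first that the sequences come from a $\Lambda$-problem. If $g_k=0$ and $0<k<N$, then $y_k=0$ and $R_{k-1}=R_k=S_k$. By (2.4), (2.5), and (2.7), the two sides of (i) are

$$\kappa v_{k-1}^2\quad\text{and}\quad\kappa v_k^2,\qquad\kappa=\frac{\Delta_{k-1}^2\Delta_k^2S_k}{S_{k-1}S_{k+1}}.\tag{3.4}$$

They agree because $v_{k-1}=v_k$ by (2.2). At such an index we choose $m_k^*=m_k$.

Put $\sigma_k=\sqrt{S_k/S_{k+1}}$ and $\sigma_{-1}=1$. By (2.8), $\sigma_k\ge c_k$. By (2.7), $R_k=\rho_k\sqrt{S_kS_{k+1}}$. For $g_k>0$, division of (2.6) by $S_k$ gives

$$m_kg_k=\frac{\rho_k}{\sigma_k}-\rho_{k-1}\sigma_{k-1}\le m_k^*g_k.$$

With Lemma 2.2 we obtain $K\preceq\Lambda\operatorname{diag}(m_k)\preceq\Lambda\operatorname{diag}(m_k^*)$.

Conversely, assume (i) and (ii). All $m_k^*$ are positive because $K$ is positive definite. By (i) and $g_0>0$, no two consecutive gaps vanish. We can therefore choose $a_k=\pm\sqrt{g_k}$ successively so that

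$$a_0>0,\qquad a_ka_{k+1}=\varepsilon_k\sqrt{g_kg_{k+1}},\qquad a_{k-1}a_{k+1}<0\ \text{ if }g_k=0,\ 0<k<N.$$

The vectors $(a_k,\Delta_k^{1/2})$ and $(a_{k+1},\tilde\Delta_k^{1/2})$ have squared length $\tau_k$ and inner product $\tau_kc_k$. Hence there is $s_k$ with $c_k^2+s_k^2=1$ and

$$a_{k+1}=c_ka_k+s_k\Delta_k^{1/2},\qquad\tilde\Delta_k^{1/2}=c_k\Delta_k^{1/2}-s_ka_k.\tag{3.5}$$

Define $w=g_0$, $S_0=R_{-1}=1/w$, $v_{-1}=0$, and

$$S_{k+1}=\frac{S_k}{c_k^2},\quad y_k=a_k\sqrt{S_k},\quad v_k=s_k\sqrt{\frac{S_{k+1}}{\Delta_k}},\quad R_k=\rho_k\sqrt{S_kS_{k+1}}.$$

Then $y_0=1$, and (3.5) shows that these numbers satisfy (2.4). They also satisfy the first equality in each of (2.5), (2.6), and (2.7). We claim that

$$v_{k-1}-v_k=m_k^*y_k,\qquad0\le k<N.\tag{3.6}$$

If $g_k>0$, this follows from

$$y_k(v_{k-1}-v_k)=R_k-R_{k-1}=S_km_k^*g_k=m_k^*y_k^2.$$

If $g_k=0$, the computation (3.4) applies again, and (i) gives $v_{k-1}^2=v_k^2$. The numbers $v_{k-1}=-y_{k-1}/\Delta_{k-1}$ and $v_k=y_{k+1}/\Delta_k$ have the same sign, so they are equal. This proves (3.6).

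Take the problem of Lemma 2.2 with data $\Delta_k$, $m_k^*$, and $w$. It is a $\Lambda$-problem by (ii), and its deflation curve is $(D_k)$. Comparing (2.2) with (3.6) shows that $p_k(1)=y_k$. By (2.5), its balancing curve is $D_k+y_k^2/S_k=B_k$.

Finally, (ii) holds for some $\Lambda$ exactly when all the numbers (3.2) are positive, which is (3.3). ∎

For $1\le\Lambda\le2$ the answer is especially simple. The bound $\Lambda=2$ is valid for every $Z$ if $A\preceq2M$, because $P_DA\preceq A$. This covers symmetric Gauss–Seidel and, for M-matrices, incomplete Cholesky factorization [10].

**COROLLARY 3.2.** *Let $1\le\Lambda\le2$. Sequences satisfying (3.1) with $B_k>D_k$ for $0\le k\le N$ are the curves of a $\Lambda$-problem if and only if $B_{k+1}<D_k$ for $0\le k<N$.*

*Proof.* For a $\Lambda$-problem, the linear factor used in [3] gives

$$B_{k+1}\le\int(1-t)^2p_k^2\,d\nu\le D_k.$$

If equality held throughout, $p_k^2\nu$ would be concentrated at $2$, and $(1-t)p_k$ would be the minimizer for $\tilde\nu$. But its inner product with $tp_k$ would then be $-2D_k\ne0$.

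Conversely, if all $\varepsilon_k=-1$, then $\rho_k/c_k>\tau_k/\Delta_k>1$ and $\rho_kc_k<\tilde\Delta_k/\tau_k<1$. Thus (3.3) holds. In the problem constructed above the $y_k$ alternate in sign, so all its deflated eigenvalues are below one by the Sturm property. ∎

The next consequence needs no spectral bound. While balancing is a full step behind, a gap that has started to shrink must keep shrinking.

**COROLLARY 3.3.** *Suppose that $B_{k+1}\ge D_k>0$. If $k\ge1$, suppose also that $B_k\ge D_{k-1}$ and $g_k\le g_{k-1}$. Then $g_{k+1}<g_k$.*

*Proof.* We have $g_k>0$. For $k\ge1$ the assumptions give $\rho_{k-1}\ge1$, and so

$$\rho_{k-1}c_{k-1}=\frac{\tilde\Delta_{k-1}+\rho_{k-1}\sqrt{g_{k-1}g_k}}{\tilde\Delta_{k-1}+g_k}\ge1.$$

For $k=0$ this product is one. If $g_{k+1}\ge g_k$, then $\rho_k\le1$ and

$$\frac{c_k}{\rho_k}=\frac{\Delta_k+\sqrt{g_kg_{k+1}}/\rho_k}{\Delta_k+g_k}\ge1.$$

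This contradicts (3.3). ∎

## 4. Comparing the numbers of iterations.

For an integer $d\ge1$, we say that balancing *lags by $d$ at step $k$* if $B_{k+d}\ge D_k>0$. We consider a single step in section 4.1 and long runs of steps in section 4.2.

**4.1. The largest lag.** The upper bound below uses a Chebyshev factor to annihilate one eigenvalue, a device of Axelsson and Lindskog [1]. The interpolation weights in the lower bound follow Greenbaum's construction of worst right-hand sides [7].

**THEOREM 4.1.** *Let $\Lambda\ge1$, and let $d\ge1$ be an integer. If $d\ge\ell(\Lambda)$, every $\Lambda$-problem satisfies*

$$B_{k+d}\le D_k\le B_k\qquad\text{for all }k.$$

*If $d<\ell(\Lambda)$, then for every $k$ there is a $\Lambda$-problem with $B_{k+d}>D_k>0$.*

*Proof.* Let $T_d$ be the Chebyshev polynomial. If $d\ge\ell(\Lambda)$, then $q(t)=T_d(1-2t\sin^2\frac\pi{4d})$ satisfies $q(0)=1$, $q(1)=0$, and $|q|\le1$ on $[0,\Lambda]$. Inserting $qp_k$ in Lemma 2.1 gives $B_{k+d}\le D_k$ for $k\le N$. For larger $k$ both sides vanish.

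Now let $d<\ell(\Lambda)$. Put $q(t)=T_d(1-2t/\Lambda)$ and $t_j=\Lambda\sin^2\frac{j\pi}{2d}$ for $0\le j\le d$, so that $q(t_j)=(-1)^j$. The smallest zero of $q$ exceeds one. Hence $q(1)>0$ and $t_0<1<t_1$.

Let $l_j$ be the value at one of the $j$th Lagrange polynomial for these nodes. Then $l_0>0$, and $l_j$ has sign $(-1)^{j-1}$ for $j\ge1$. With $\beta=\sum_{j\ge1}|l_j|$ we get $l_0-\beta=q(1)>0$. If $p\in\mathcal P_d$ and $p(1)=0$, then $l_0=-\sum_{j\ge1}l_jp(t_j)$, and the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^d|l_j|\,p(t_j)^2\ge l_0^2/\beta>\beta.\tag{4.1}$$

Choose distinct $u_1,\dots,u_k\in(0,1)$, put $\omega(t)=\prod_i(1-t/u_i)$, and let

$$\nu=\sum_{j=1}^d\frac{|l_j|}{\omega(t_j)^2}\,\delta_{t_j}+w\sum_{i=1}^k\delta_{u_i}.$$

The pair $\nu,w$ is realized by a $\Lambda$-problem with diagonal $A$, $M=I$, and $Z$ a coordinate vector. Testing with $\omega$ gives $0<D_k\le\beta$.

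Suppose that $B_{k+d}\le\beta$ along a sequence $w\to\infty$. The minimizers are then bounded at the $k+d+1$ atoms of $\tilde\nu$, so a subsequence converges. The limit vanishes at $1,u_1,\dots,u_k$. It therefore equals $\omega p$, where $p\in\mathcal P_d$, $p(1)=0$, and $\sum_{j\ge1}|l_j|p(t_j)^2\le\beta$. This contradicts (4.1). ∎

So the largest possible number of extra iterations for an $A$-norm tolerance is exactly $\lceil\ell(\Lambda)\rceil$. For $1\le\Lambda\le2$ this number is one, and it is attained by Corollary 3.2.

**4.2. The largest persistent lag.** Let $\Lambda>2$. The quotient defining $L$ in (1.2) tends to zero as $s\to0$, tends to one as $s\to\infty$, and exceeds one for large $s$. Hence the maximum $L=L(\Lambda)$ exists, and $L>1$. With the Laplace limit $\gamma=\max_{s>0}s/\cosh s=0.6627\ldots$ we have

$$\gamma\sqrt{\Lambda-1}\le L\le1+\gamma\sqrt{\Lambda-1}.\tag{4.2}$$

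The lower bound follows from $\operatorname{arsinh}t\le t$. For the upper bound, call the right side $L'$ and put $s'=s-s/L'$. From $\sinh t\le t\cosh t$ we get

$$\sqrt{\Lambda-1}\,\sinh\frac s{L'}\le\frac{s'}\gamma\cosh\frac s{L'}\le\cosh s'\cosh\frac s{L'}\le\cosh s,$$

and hence $L\le L'$.

In what follows,

$$\theta=\frac{L-1}{L+1}\in(0,1),\qquad\alpha=\log(\Lambda-1)>0.$$

We shall link both error curves to one auxiliary sequence through relations of the form (4.3). This is the cross-ratio equation known from discrete integrable systems [15], but only the following elementary estimates are needed.

**LEMMA 4.2.** *Let $U>U'>0$ and $F>F'>0$ satisfy*

$$(\Lambda-1)(U-U')(F-F')=(U+F)(U'+F').\tag{4.3}$$

*Then $F'\le e^\alpha U$, $U'\le e^\alpha F$, and*

$$\log\frac{F'}U\le\theta\log\frac F{U'},\qquad\log\frac{U'}F\le\theta\log\frac U{F'},\qquad\log\frac{UF}{U'F'}\ge\frac4{\sqrt\Lambda}.\tag{4.4}$$

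*Proof.* The first two claims follow from $U'+F'\le(\Lambda-1)UF/(U+F)$. Dividing (4.3) by $4\sqrt{UU'FF'}$ gives

$$(\Lambda-1)\sinh\big(\tfrac12\log\tfrac U{U'}\big)\sinh\big(\tfrac12\log\tfrac F{F'}\big)=\cosh\big(\tfrac12\log\tfrac FU\big)\cosh\big(\tfrac12\log\tfrac{F'}{U'}\big).$$

Put $h=\frac14\log\frac{UF}{U'F'}$ and $s=\frac14\log\frac{FF'}{UU'}$. Since $\log\sinh$ is concave and $\log\cosh$ is convex, we obtain $\sqrt{\Lambda-1}\,\sinh h\ge\cosh s$. By (1.2), $|s|\le Lh$, which is equivalent to the first two inequalities in (4.4). Moreover,

$$h\ge\operatorname{arsinh}\big((\Lambda-1)^{-1/2}\big)=\operatorname{artanh}\big(\Lambda^{-1/2}\big)\ge\Lambda^{-1/2}.\qquad∎$$

**DEFINITION 4.3.** *A chain of length $J$ consists of positive numbers $X_k\le Y_k$ $(0\le k\le J)$ and $\hat X_k,\hat Y_k,\Gamma_k$ $(0\le k<J)$ such that, for both $W=X$ and $W=Y$, we have $W_k>\hat W_k>W_{k+1}$ and*

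$$\Lambda\Big(\frac1{W_k+\Gamma_k}-\frac1{W_k+\Gamma_{k-1}}\Big)=\frac1{\hat W_{k-1}-W_k}+\frac1{W_k-\hat W_k},\qquad0<k<J.\tag{4.5}$$

**LEMMA 4.4.** *Every chain satisfies*

$$Y_{k+1}\le e^{2\alpha}X_k,\qquad1\le k\le J-2.\tag{4.6}$$

*If $3\le i\le j\le J-2$ and $H=\log(X_{i-2}/X_{j+1})$, then*

$$\sum_{k=i}^j\log\frac{Y_k}{X_k}\le L(H+2\alpha),\qquad j-i+1\le\frac{\sqrt\Lambda}4(H+\alpha).\tag{4.7}$$

*Proof.* Fix $W$ and $0<k<J$. By (4.5), $\Gamma_k<\Gamma_{k-1}$. There is a number $\Gamma\in(\Gamma_k,\Gamma_{k-1})$ with

$$(\Lambda-1)\Big(\frac1{W_k+\Gamma_k}-\frac1{W_k+\Gamma}\Big)=\frac1{W_k-\hat W_k}-\frac1{W_k+\Gamma_k},$$

$$(\Lambda-1)\Big(\frac1{W_k+\Gamma}-\frac1{W_k+\Gamma_{k-1}}\Big)=\frac1{\hat W_{k-1}-W_k}+\frac1{W_k+\Gamma_{k-1}},$$

because both right sides are positive and the sum of the two equations is (4.5). Clearing denominators shows that (4.3) holds for

$$(U,U',F,F')=(W_k,\hat W_k,\Gamma,\Gamma_k)\quad\text{and}\quad(\hat W_{k-1},W_k,\Gamma_{k-1},\Gamma).$$

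Apply Lemma 4.2 to both quadruples and eliminate $\Gamma$. This gives

$$\Gamma_k\le e^\alpha W_k,\qquad W_k\le e^\alpha\Gamma_{k-1},\qquad\log\frac{\hat W_{k-1}\Gamma_{k-1}}{\hat W_k\Gamma_k}\ge\frac8{\sqrt\Lambda},\tag{4.8}$$

$$\log\frac{\Gamma_k}{W_k}\le\theta\log\frac{\hat W_{k-1}}{\hat W_k}+\theta^2\log\frac{\Gamma_{k-1}}{W_k},\tag{4.9}$$

$$\log\frac{W_k}{\Gamma_{k-1}}\le\theta\log\frac{\hat W_{k-1}}{\hat W_k}+\theta^2\log\frac{W_k}{\Gamma_k}.\tag{4.10}$$

The first two inequalities in (4.8) imply (4.6). Adding (4.9) for $X$ and (4.10) for $Y$ yields

$$(1-\theta^2)\log\frac{Y_k}{X_k}\le(1+\theta^2)\log\frac{\Gamma_{k-1}}{\Gamma_k}+\theta\log\frac{\hat X_{k-1}}{\hat X_k}+\theta\log\frac{\hat Y_{k-1}}{\hat Y_k}.$$

The right side telescopes when summed over $i\le k\le j$. By monotonicity, (4.6), and (4.8),

$$\log\frac{\Gamma_{i-1}}{\Gamma_j}\le H+2\alpha,\qquad\log\frac{\hat X_{i-1}}{\hat X_j}\le H,\qquad\log\frac{\hat Y_{i-1}}{\hat Y_j}\le H+2\alpha.$$

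Since $(1+\theta)^2/(1-\theta^2)=L$, the first inequality in (4.7) follows. Summing the last inequality in (4.8) for $W=X$ gives the second. ∎

We can now identify the lags that persist.

**THEOREM 4.5.** *Let $\Lambda>2$, and let $d\ge1$ be an integer.*

(a) *If $d>L$, then in no $\Lambda$-problem does balancing lag by $d$ at more than*

$$2d+7+\frac{4d}{d-L}\sqrt\Lambda\,\log(\Lambda-1)$$

*consecutive steps.*

(b) *If $d\le L$, then for every $N\ge d$ there is a $\Lambda$-problem of order $N+1$ with $B_{k+d}=D_k>0$ for all $0\le k\le N-d$.*

*Proof.* (a) Suppose that balancing lags by $d$ at all steps in an interval $\mathcal I$. Since $d\ge2$ and $B_{N+1}=0$, every $k\in\mathcal I$ satisfies $k\le N-2$. Also $B_{k+1}\ge D_k$, so $y_ky_{k+1}>0$ by Lemma 2.3. By (2.2), $\operatorname{sign}(y_k)v_k$ is strictly decreasing on $\mathcal I$. Thus $\mathcal I$ consists of an interval on which $y_k/v_k>0$, at most one index with $v_k=0$, and an interval on which $y_k/v_k<0$.

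Let $\{k_0,\dots,k_1-1\}$ be one of these two intervals, assumed nonempty, and put $J=k_1-k_0$. It suffices to show that

$$J\le d+3+\frac{2d\alpha\sqrt\Lambda}{d-L}.\tag{4.11}$$

We first construct a chain. For $k_0\le k<k_1$ define

$$C_k=D_k+\frac{y_k}{v_k}=D_{k+1}+\frac{y_{k+1}}{v_k},\qquad\hat D_k=D_k+\frac{p_k(\Lambda)}{V_k(\Lambda)}=D_{k+1}+\frac{p_{k+1}(\Lambda)}{V_k(\Lambda)}.$$

For $j<N$ the sign of $p_j(\Lambda)$ is $(-1)^j$, so $D_{k+1}<\hat D_k<D_k$. Dividing (2.2) by $p_k(t)$ at $t=1$ and $t=\Lambda$ gives, for $k_0<k<k_1$,

$$m_k=\frac1{D_k-C_k}-\frac1{D_k-C_{k-1}},\qquad\Lambda m_k=\frac1{\hat D_{k-1}-D_k}+\frac1{D_k-\hat D_k}.\tag{4.12}$$

The two denominators in the first formula have the same sign. Hence $C_k$ is strictly increasing.

The same construction applies to $\tilde\nu$, whose atoms are also at most $\Lambda$, and defines $\hat B_k\in(B_{k+1},B_k)$. It produces the *same* numbers $C_k$, because (2.5) and (2.7) give

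$$B_k+\frac{\tilde y_k}{\tilde v_k}=D_k+\frac{y_k^2}{S_k}+\frac{y_kR_k}{S_kv_k}=C_k.$$

So (4.12) also holds with $\tilde m,B,\hat B$ in place of $m,D,\hat D$. Note that $\tilde y_k/\tilde v_k$ has the sign of $y_k/v_k$.

If $y_k/v_k<0$ on the interval, choose $\zeta\in(C_{k_1-1},D_{k_1})$ and set

$$(X_k,Y_k)=(D_{k_0+k}-\zeta,\ B_{k_0+k}-\zeta),$$

$$(\hat X_k,\hat Y_k,\Gamma_k)=(\hat D_{k_0+k}-\zeta,\ \hat B_{k_0+k}-\zeta,\ \zeta-C_{k_0+k}).$$

If $y_k/v_k>0$, choose $\zeta\in(B_{k_0},C_{k_0})$ and reverse the order:

$$(X_k,Y_k)=(\zeta-B_{k_1-k},\ \zeta-D_{k_1-k}),$$

$$(\hat X_k,\hat Y_k,\Gamma_k)=(\zeta-\hat B_{k_1-1-k},\ \zeta-\hat D_{k_1-1-k},\ C_{k_1-1-k}-\zeta).$$

In both cases all these numbers are positive, and (4.12) gives (4.5). We thus have a chain of length $J$, and the lag assumption gives

$$Y_{k+d}\ge X_k,\qquad0\le k\le J-d.\tag{4.13}$$

To prove (4.11) we may assume $J\ge d+4$. By (4.6) and (4.13), $X_k\le e^{2\alpha}X_{k+d-1}$ for $0\le k\le J-d-1$. Within the indices $0,\dots,J-2$, therefore, $\log X_k$ drops by at most $2\alpha$ in one step and by at most $4\alpha$ in $d$ steps. Apply Lemma 4.4 with $i=d+1$ and $j=J-3$, so that $H=\log(X_{d-1}/X_{J-2})$. Using (4.13), we find

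$$L(H+2\alpha)\ge\sum_{k=i}^j\log\frac{X_{k-d}}{X_k}=\sum_{l=1}^d\log\frac{X_{i-l}}{X_{j+1-l}}\ge d\log\frac{X_d}{X_{J-2-d}}\ge d(H-6\alpha).$$

Hence $H+\alpha\le(7d+L)\alpha/(d-L)\le8d\alpha/(d-L)$. Since $j-i+1=J-d-3$, the second inequality in (4.7) gives (4.11).

(b) Let $s$ attain the maximum in (1.2). Put $\rho=e^{2s}$, $u=e^{-2s/d}$, and

$$D_k=u^{2k}-u^{2N},\qquad B_k=\rho^2u^{2k}-u^{2N},\qquad0\le k\le N.\tag{4.14}$$

Then (3.1) holds, all gaps are positive, and $B_{k+d}=D_k$. It remains to check condition (ii) of Theorem 3.1.

Since $\rho u\ge1$, all $\varepsilon_k=+1$. We find $\rho_k=\rho$ and $c_k=(1+\rho u)/(\rho+u)$. Hence

$$m_k^*\Delta_k\ge\frac{\rho(1-u^2)^2}{(\rho+u)(1+\rho u)}.$$

This is an equality for $k\ge1$, and it holds for $k=0$ because $\rho c_0\ge1$. Inserting

$$(z_k-z_{k+1})^2\le(1+u)z_k^2+(1+u^{-1})z_{k+1}^2$$

in (2.1) and using $\Delta_{k+1}=u^2\Delta_k$ gives $K\preceq(1+u)^2\operatorname{diag}(1/\Delta_k)$. So (ii) holds provided that

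$$\Lambda\ge\frac{(\rho+u)(1+\rho u)}{\rho(1-u)^2}=1+\frac{\cosh^2s}{\sinh^2(s/d)}.$$

This is true because $d\le L$ and $\sqrt{\Lambda-1}\,\sinh(s/L)=\cosh s$. ∎

For balancing Neumann–Neumann methods the spectrum is bounded below by one [18]. In that situation $L$ also bounds the average lag, measured as the area between the two logarithmic error curves divided by their height, up to end effects.

**COROLLARY 4.6.** *Let $\Lambda>2$, and suppose that the positive eigenvalues of $M^{-1}P_DA$ lie in $[1,\Lambda]$. For $3\le i\le j\le N-3$,*

$$\sum_{k=i}^j\log\frac{B_k}{D_k}\le L\log\frac{D_{i-2}}{D_{j+1}}+2L\log(\Lambda-1).$$

*The factor $L$ in the first term cannot be decreased, even if the second term is replaced by any other function of $\Lambda$.*

*Proof.* Here $y_k>0$ for $k<N$ and $y_N\ge0$, so all $v_k<0$ for $0\le k<N$ by (2.2). The first formula in (4.12) remains valid at $k=N-1$ and gives $C_{N-2}<C_{N-1}=y_N/v_{N-1}\le0$. The chain above can therefore be formed with $k_0=0$, $k_1=N-1$, and $\zeta=0$. The inequality is then (4.7).

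For sharpness, use (4.14) with the real parameter $d=L$. The verification of (ii) is unchanged. All $y_k$ are positive in the resulting problem, so its positive eigenvalues exceed one by the Sturm property. The sum is at least $4s(j-i+1)$, while $\log(D_{i-2}/D_{j+1})\to4s(j-i+3)/L$ as $N\to\infty$. Now let $j-i\to\infty$. ∎

## 5. Examples.

Take $N=1$, $(D_0,D_1)=(1,0)$, and $B_0=2$. Inequality (1.1) and monotonicity allow every $B_1\in[0,2)$, but Corollary 3.3 excludes $B_1\ge1$. For $B_1=2/5$ we get $K=1$ and $m_0^*=3$, so by Theorem 3.1 the pair occurs exactly when $\Lambda\ge1/3$. Both conclusions can be checked directly: for $\nu=\delta_t$ and $w=1$ one has $B_1=(1-t)^2/(1+t^2)<1$, and this equals $2/5$ at $t=1/3$ and $t=3$.

Table 5.1 gives rounded values of the thresholds (1.2).

TABLE 5.1. *The two thresholds for the lag.*

| $\Lambda$ | $4$ | $10^2$ | $10^4$ |
|---|---|---|---|
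| $\ell(\Lambda)$ | 1.50 | 7.84 | 78.54 |
| $L(\Lambda)$ | 1.35 | 6.63 | 66.27 |

For $\Lambda=10^4$, balancing never needs more than 79 extra iterations. Lags from 67 to 78 occur, but only over runs whose length is bounded independently of the problem. A lag of 66 can last arbitrarily long.

The results also apply to the scaled preconditioner $P_D^TM^{-1}P_D+\vartheta ZE^{-1}Z^T$ with $\vartheta>0$. It is a multiple of the balancing preconditioner built from $\vartheta M$, so one replaces $\Lambda$ by $\Lambda/\vartheta$ in all hypotheses and conclusions.

## 6. Conclusions.

For symmetric positive definite problems in exact arithmetic with zero starting vectors, we have described all pairs of $A$-norm error curves of deflation and balancing, with or without an upper bound $\Lambda$ on the deflated spectrum. The inequality of Nabben and Vuik is one of the conditions. The others are strict decrease, a tridiagonal matrix inequality, and an identity at the steps where the curves touch.

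For $\Lambda\ge1$, the largest saving that deflation can offer is $\lceil\ell(\Lambda)\rceil$ iterations. For $\Lambda>2$, the largest lead that it can keep over arbitrarily many steps is $\lfloor L(\Lambda)\rfloor$. As $\Lambda\to\infty$, these two numbers behave like $(\pi/4)\sqrt\Lambda$ and $0.6627\ldots\sqrt\Lambda$.
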